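# No Computable Bound on the Sensor Accuracy and Expert Data Needed by Robust Output Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurate a state estimate must be, and how many expert demonstrations are needed, before a robust output control barrier function (ROCBF) can certify safety. From any system of Diophantine equations we construct a polynomial control system with three states, one input, bounded disturbances and a polyhedral safe set. Let $\mu$ be the size of the smallest positive solution. The largest estimation error that a ROCBF tolerates is $\Theta(1/\mu)$. The same holds for arbitrary memoryless output feedback laws, including discontinuous and time-varying ones. Any validation of a ROCBF by covering its domain with demonstrations needs at least $2\mu$ of them. Hence neither the accuracy nor the data has a computable bound. Yet on each of these systems, a sample-and-hold controller that imitates quadratically many demonstrations is safe at a fixed accuracy. Two positive results complement this. For bounded inputs, a constant input matrix and fixed margins, ROCBFs tolerate a constant fraction of the error that any time-invariant memoryless law tolerates. For planar systems of the same form as our construction, with unconstrained input, safety with a margin from a given initial state yields a ROCBF with polynomial accuracy and data requirements.

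## 1 Introduction

A vehicle that is steered from camera images acts on an estimate of its state, and its model is inexact. Lindemann, Robey, Jiang, Das, Tu and Matni [1] introduced robust output control barrier functions (ROCBFs) to certify safety in this situation, and showed how to learn them from expert demonstrations. Their guarantee applies when the estimation error is small enough and the data are dense enough. They regard a safe expert as evidence that the learning problem is feasible, and they point to the state dimension as the source of large data requirements. One would therefore expect a moderate sensor and a moderate dataset to suffice whenever the dimension is small and the expert is safe with a comfortable margin. In this paper, we confirm this expectation for a class of planar systems. We then show that, in the same class, it fails beyond every computable bound in dimension three.

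### 1.1 Related Work

Control barrier functions (CBFs) [2] were made robust to estimation errors in [3], and [4] gives a recent duality-based formulation. Learning CBFs from demonstrations, with validity established by a covering argument, goes back to [5]. Statistical guarantees for learned certificates appear in [6,7]. They bound a probability of failure, whereas we consider worst-case safety for all time.

**Existence of CBFs:** Converse theorems construct barrier functions for robustly safe closed loops [8,9] and for sets that a Lipschitz controller renders invariant [10]. Topological necessary conditions are derived in [11,12]. For stabilization, Ledyaev and Sontag [13] linked tolerance of measurement noise to smooth control Lyapunov functions, and Sontag [14] showed that a clock removes this restriction. Section 3 is a quantitative safety version of the ideas in [9,13].

**Computability:** Robust synthesis for discrete-time systems is decidable up to an arbitrarily small loss of margin [16]. Static output feedback stabilization is NP-hard when the dimension grows [17]. Undecidability is known for the existence of polyhedral invariants of programs [18] and, for topological reasons, for robust solvability of systems of equations [19]. These works do not bound the sensor accuracy or the data that a safety certificate needs.

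Our construction borrows three ideas. Integer weights on branched surfaces come from 3-manifold topology [20]. Multiplication by commuting words and letter counts is due to Büchi and Senger [21]. Our sample-and-hold controller is the extremal shift rule of Krasovskii and Subbotin [15].

### 1.2 Contributions

Our main result is Theorem 2. It turns $r$ Diophantine equations into a three-dimensional system $\dot p=\hat f(p,z)+d_p$, $\dot z=u+d_z$ and a safe set made of $O(r^2)$ cubes. If the smallest positive solution has size $\mu$, then the tolerable estimation error lies between $c/\mu$ and $2/\mu$, both for ROCBFs and for all memoryless laws $U(y,t)$. The number of demonstrations needed by a covering argument lies between $2\mu$ and $O(r^2\mu^3)$.

These bounds persist when the disturbance bound varies by a factor of three and when the safe set and the initial state are perturbed by a fixed amount. A sample-and-hold imitator needs only $O(r^2)$ demonstrations and a fixed accuracy. It follows that the accuracy and data required by ROCBFs have no computable bound, and that feasibility at one fixed accuracy is NP-hard (Corollary 1).

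Theorem 1 shows that, for bounded inputs and fixed margins, the ROCBF inequality loses only a constant factor against time-invariant memoryless laws. Theorem 3 shows that, for unconstrained input, three is the smallest dimension in which systems of the above form behave this way.

## 2 Background and Problem Formulation

Consider the system
$$\dot x=\hat F(x)+\hat Gu+d,\qquad x(0)=x_0\in\mathbb R^n,\qquad u\in\mathcal U,\qquad \|d\|\le\Delta_F, \tag{1}$$
where the measurable signal $d$ is the model error. Norms are Euclidean, and $A^\rho$ is the closed $\rho$-neighborhood of a set $A$.

**Assumption 1.** The function $\hat F$ is locally Lipschitz, the matrix $\hat G$ is constant, the set $\mathcal U$ is closed and convex, and the safe set $\mathcal S$ is compact.

The controller receives an estimate $y$ with $\|y-x\|\le\Delta_X$. This is the setting of [1] with constant error bounds, no error in $\hat G$, and the identity as nominal estimator.

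**Definition 1.** A *memoryless law* is a map $U:\mathbb R^n\times\mathbb R_{\ge0}\to\mathcal U$ such that each $U(y,\cdot)$ is measurable and locally bounded. It is *$(\Delta_F,\Delta_X)$-safe for $\mathcal S$* if every solution of (1) on an interval $[0,T]$ with $u(t)=U(y(t),t)$, where $y$ is piecewise constant and $\|y(t)-x(t)\|\le\Delta_X$, remains in $\mathcal S$.

No regularity in $y$ is assumed. Admitting only piecewise constant estimates strengthens our negative results, and our safety proofs do not use this restriction.

For a $C^2$ function $h$ and a locally Lipschitz, strictly increasing $\alpha$ with $\alpha(0)=0$, let
$$B(x,u):=\langle\nabla h(x),\hat F(x)+\hat Gu\rangle+\alpha(h(x))-\Delta_F\|\nabla h(x)\|.$$
Let $\mathrm{Lip}_B(y,u)$ be the Lipschitz constant of $B(\cdot,u)$ on the ball of radius $\Delta_X$ around $y$.

**Definition 2** (following [1]). The function $h$ is a *$(\Delta_F,\Delta_X)$-ROCBF for $\mathcal S$* on an open set $\mathcal D$ if $\mathcal C:=\{x\in\mathcal D\mid h(x)\ge0\}$ is compact, $x_0\in\mathcal C\subseteq\mathcal S$, and for each $y\in\mathcal D$ some $u\in\mathcal U$ satisfies
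$$B(y,u)-\mathrm{Lip}_B(y,u)\,\Delta_X\ge0. \tag{2}$$

An input that satisfies (2) has $B(x,u)\ge0$ whenever $\|x-y\|\le\Delta_X$. For $\Delta_X=0$ we obtain an ordinary robust CBF.

**Definition 3.** Demonstrations $(y_i,u_i)\in\mathbb R^n\times\mathcal U$, $i=1,\dots,N$, *support* $h$ if, for some $\epsilon>0$, the closed $\epsilon$-balls around the $y_i$ cover $\mathcal D$ and $B(x,u_i)\ge0$ for all $x\in\mathcal D$ in the $i$th ball.

When the measurement map and the estimator are the identity, the proof of [1, Proposition 3] establishes this property. A lower bound on $N$ therefore applies to every dataset that meets the conditions of [1, Theorem 2], for any expert, function class and hyperparameters.

**Problem 1.** Given (1) and $\mathcal S$, bound the following quantities:

- $\Delta_{\rm law}$, the supremum of the $\Delta_X>0$ for which a safe memoryless law exists;
- $\Delta_{\rm cbf}$, the supremum of the $\Delta_X>0$ for which a ROCBF exists;
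- $N_{\min}$, the least number of demonstrations that support some $(\Delta_F,0)$-ROCBF.

We use the conventions $\sup\emptyset=0$ and $\min\emptyset=\infty$. All proofs are in the appendix.

## 3 ROCBFs and Memoryless Control Laws

We first pass from arbitrary laws and barrier functions to Lipschitz feedback. Let $k(x,t)\in\mathcal U$ be locally bounded, measurable in $t$, and locally Lipschitz in $x$, locally uniformly in $t$. Let $R\subseteq\mathbb R_{\ge0}\times\mathbb R^n$ contain $(0,x_0)$. We call $(k,R)$ a *$(\delta,\Delta)$-invariant pair* if every solution of
$$\dot x=\hat F(x)+\hat Gk(x+e,t)+d,\qquad\|d\|\le\delta,\quad\|e\|\le\Delta/2, \tag{3}$$
with $e$ piecewise continuous, that starts in $R$ remains in $R$.

**Lemma 1.**

(a) A $(\delta,\Delta)$-safe law for $\mathcal S$ with $\Delta>0$ yields a $(\delta,\Delta)$-invariant pair with $R\subseteq\mathbb R_{\ge0}\times\mathcal S$. If the law is time-invariant and $\mathcal U$ is compact, then $k$ is time-invariant with Lipschitz constant $O_n(\max_{\mathcal U}\|u\|/\Delta)$.

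(b) Let $h$ be a $(\delta,0)$-ROCBF and let $\rho>0$. There are $\eta,\Delta>0$, a feedback $k$ and a compact set $\mathcal C_\eta$ such that $(k,\mathbb R_{\ge0}\times\mathcal C_\eta)$ is a $(\delta,\Delta)$-invariant pair. Moreover, $\mathcal C\subseteq\mathcal C_\eta\subseteq\mathcal D\cap\mathcal C^\rho$, and $h\ge-\eta$ on $\mathcal C_\eta$ with equality on its boundary.

The next lemma goes in the other direction.

**Lemma 2.** Let $k:\mathbb R^n\to\mathcal U$ and $V:=\hat F+\hat Gk$. Let $\delta\ge0$, $\gamma>0$ and $0<\kappa\le\gamma/(2L)$. Suppose that a compact set $\mathcal R\ni x_0$ is forward invariant for $\dot x=V(x)+d$, $\|d\|\le\delta+\gamma$. Suppose also that, on $\mathcal R^{2\kappa}$, both $\hat F$ and $V$ are $L$-Lipschitz and $\|V\|\le M$. Then there is a $(\delta,\Delta_X)$-ROCBF for $\mathcal R^\kappa$ with
$$\Delta_X=\frac{c_n\gamma\kappa}{M+\delta+\gamma},$$
where $c_n>0$ depends only on $n$. It is supported by $O_n(\mathrm{vol}(\mathcal R^{2\kappa})/\Delta_X^n)$ demonstrations.

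**Theorem 1.** Let Assumption 1 hold, and let $\delta\ge0$, $\gamma,\rho>0$ and $0<\Delta\le1$.

(a) A $(\delta,\Delta)$-ROCBF for $\mathcal S$ yields a time-invariant $(\delta,\Delta/3)$-safe law for $\mathcal S$.

(b) If $\mathcal U$ is compact, a time-invariant $(\delta+\gamma,\Delta)$-safe law for $\mathcal S$ yields a $(\delta,c\Delta)$-ROCBF for $\mathcal S^\rho$. The constant $c>0$ depends only on $n,\delta,\gamma,\rho,\hat G,\mathcal U$ and on the supremum and Lipschitz constant of $\hat F$ on $\mathcal S^1$.

## 4 Accuracy and Data Requirements in Dimension Three

We now consider $x=(p,z)\in\mathbb R^2\times\mathbb R$ and
$$\dot p=\hat f(p,z)+d_p,\qquad\dot z=u+d_z, \tag{4}$$
where $\mathcal U$ is any closed interval containing $[-20,20]$, possibly $\mathbb R$. We call $z$ the height.

Let $\mathcal E$ be a list of $r\ge1$ equations of the forms $a_i=1$, $a_i+a_j=a_l$ and $a_ia_j=a_l$. Define
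$$\mu:=\min\{\max\nolimits_i a_i\mid a\text{ solves }\mathcal E\text{ in positive integers}\}\in\{1,2,\dots,\infty\}.$$
By Matiyasevich's theorem [22], no algorithm decides whether an integer polynomial has a zero in positive integers. Naming intermediate results shows that no algorithm decides whether $\mu<\infty$.

### 4.1 The Word Circuit

A *word* is a finite sequence of nonnegative integers, and its *weight* is the sum of its letters. A *gate* is the following constraint on eight nonnegative integers $(\ell_0,\dots,\ell_3;w_0,\dots,w_3)$: there exist words $W_j$ of length $\ell_j$ and weight $w_j$ such that
$$W_0=W_1W_2W_3=W_3W_2W_1. \tag{5}$$
A *circuit* is a finite list of gates whose arguments are variables. A variable may occur many times.

**Proposition 1.** From $\mathcal E$ one can construct in polynomial time a circuit with $O(r)$ gates and a distinguished variable $I$ such that:

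(a) in every solution with $I\ge1$, some variable is at least $\mu$;

(b) if $\mu<\infty$, there is a solution with $I=1$, all variables at most $3\mu$, and all letters in $\{0,1\}$.

### 4.2 The Control System

We lay out the circuit as a branched surface in $\mathbb R^3$. Each of its sheets is locally a smooth graph over the $p$-plane with slope at most one.

**Gates.** Use polar coordinates $p=\varrho\,(\cos\frac{\pi\theta}6,\sin\frac{\pi\theta}6)$, with $\theta\in[-6,6]$ taken modulo 12. Fix smooth 12-periodic functions $\zeta$ and $\beta$, bounded in absolute value by 10 and with derivatives bounded by 20, such that:

- $\zeta$ is odd, vanishes on $[0,1]$, is positive on $(1,6)$, and equals 10 on $[2,5]$;
- $\beta$ is even, vanishes on $[0,4]$, and equals 10 on $[5,6]$.

A gate is represented by three annular sheets $j=1,2,3$, given by
$$\varrho=1000+(j-2)\beta(\theta)+s,\qquad z=(j-2)\zeta(\theta),\qquad0\le s\le3.$$
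The sheets coincide for $|\theta|\le1$ and are disjoint elsewhere. From the bottom, their order is $1,2,3$ at $\theta=2$ and $3,2,1$ at $\theta=-2$. They exchange heights near $\theta=6$, where they run side by side.

The part $|\theta|\le2$ of all three sheets is the *trunk*, or part 0. The part $|\theta|\ge2$ of sheet $j$ is *branch* $j$, or part $j$. Each part consists of an *inner lane* $s\in[0,1]$, a *ramp* $s\in[1,2]$ and an *outer lane* $s\in[2,3]$.

Each of the eight lanes has a *port*, located at $\theta=0$ on the trunk and at $\theta=3$ on the branches. There a level strip of width one leaves the lane radially, away from the ramp. The inner port of part $j$ stands for $\ell_j$, and the outer port stands for $w_j$.

**Wires.** All ports of one variable are joined by a tree-shaped strip, its *wire*. We use a crossbar layout. The gates are placed in a row, and every port is led out to its own straight column. Every variable has a perpendicular row at height 20. A column passes under the rows of other variables and climbs to join its own. The wire of $I$ has an additional level dead end, and we translate the layout so that the origin lies on the center line of this dead end.

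Round all corners and call the resulting surface $K_0$. Extend it past its boundary by a collar $0\le\sigma\le2\sigma_0$, where $\sigma$ is the distance from the boundary measured in the $p$-plane and $\sigma_0$ is a small constant. Call the extended surface $K$, and let $K'\subset K$ consist of $K_0$ and the part $\sigma\le\sigma_0$ of the collar.

We route the wires so that none passes over or under a trunk, and so that all crossings have a height difference of at least 10. Thus two points of $K$ on one vertical line either belong to the same trunk or are at least 10 apart. The layout has diameter $O(r)$. It consists of $O(r^2)$ integer translates of finitely many fixed pieces: a gate with its leads, straight strips, bends, inclines, junctions and ends. All local geometric constants are therefore absolute.

**Drift.** Define $f:K\to\mathbb R^2$ as follows.

- On lanes and wires, $f=0$. We call these points *calm*.
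- On ramps, $f=-\lambda(s)e_\varrho$, where $e_\varrho$ is the radial unit vector. Here $\lambda$ is smooth, supported in $(1,2)$, takes values in $[0,4]$, and has $\lambda(3/2)=4$.
- On the collar, $f=-\tilde\lambda(\sigma)\nabla\sigma$. Here $\tilde\lambda$ is smooth, takes values in $[0,4]$, and has $\tilde\lambda(0)=0$ and $\tilde\lambda(\sigma_0)=4$.

Let $E$ be the set of points within vertical distance one of $K$, and extend $f$ to $E$ as a constant along these vertical segments. This is consistent, since segments overlap only in a trunk, where $f$ depends on $p$ alone. The function $f$ has an absolute Lipschitz constant $L_0$ on $E$. Fix a small absolute constant $\rho>0$ such that
$$(K')^{6\rho}\subseteq E,\qquad 4L_0\rho\le1,\qquad\rho<1/2.$$

**The instance.** Let $\mathcal S$ be a union of $O(r^2)$ rational cubes of one fixed size with $(K')^{3\rho}\subseteq\mathcal S\subseteq(K')^{4\rho}$. The cubes are chosen once for each type of piece. Let $\hat f$ be a polynomial map with rational coefficients such that
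$$\|\hat f-f\|\le1/4\quad\text{on }E. \tag{6}$$
To obtain $\hat f$, store rational approximations of $f$ on a fine net in each type of piece. McShane's extension formula in the $\ell^1$ norm, followed by truncation, extends these samples to a bounded Lipschitz function within $1/8$ of $f$ on $E$. Take its tensor Bernstein polynomial of degree $O(r^2)$ on a cube of side $O(r)$ containing $E^2$. This adds an error of at most $1/8$ and preserves coordinatewise bounds and Lipschitz constants. The whole construction takes polynomial time.

### 4.3 Conditions for Safety

In calm regions the disturbance can move $p$ in any direction, and the input only moves $z$. An invariant set therefore looks like a stack of plates spread along $K$. A noise-tolerant memoryless law cannot tear a plate, so the number of plates is constant along each wire. The ramp can be crossed only inwards, and it assigns each outer plate to an inner plate. This assignment is a word, and the reversal of the three sheets forces (5).

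**Proposition 2.** Let $\|x_0\|\le\rho$ and $\Delta>0$. Suppose that (4) has a $(1/2,\Delta)$-invariant pair with $R\subseteq\mathbb R_{\ge0}\times E$. Then the circuit has a solution with $I\ge1$ and all variables at most $2/\Delta$.

If $R=\mathbb R_{\ge0}\times\mathcal R$ with $\mathcal R$ compact, more is true. Take a vertical segment of length 2 centered on the wire of a variable. It meets $\mathcal R$ in disjoint nondegenerate closed intervals, whose number is the value of that variable.

Conversely, a solution of the circuit tells us how to stack the plates.

**Proposition 3.** Let $\|x_0\|\le\rho$ and $\mu<\infty$. There are an $O(\mu)$-Lipschitz feedback $k:\mathbb R^3\to[-20,20]$ and a compact set $\mathcal R$ with $x_0\in\mathcal R\subseteq(K')^{2\rho}$ that is forward invariant for (4) under $u=k(x)$ and $\|d\|\le7/4$.

A controller that holds its input for a fixed time can commit to one sheet at a fork, so it needs no plates.

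**Proposition 4.** There are absolute constants $\tau,\Delta_0>0$ and, for every $\mathcal E$, a list of $O(r^2)$ pairs $(y_i,u_i)$ with $|u_i|\le20$ that has the following property. At times $0,\tau,2\tau,\dots$, find the $y_i$ nearest to the estimate and hold $u_i$. This keeps (4) in $\mathcal S$ whenever $\|x_0\|\le\rho$, $\|d\|\le7/4$ and $\|y-x\|\le\Delta_0$.

Combining these propositions with Section 3 gives our main result.

**Theorem 2.** There are absolute constants $c,C,\rho,\Delta_0>0$ and a polynomial-time algorithm with the following property. Given $\mathcal E$, it returns a rational polynomial map $\hat f$ and a union $\mathcal S$ of at most $Cr^2$ cubes, of diameter at most $Cr$. On $\mathcal S^1$, the map $\hat f$ is $C$-Lipschitz and bounded by $C$.

Consider (4) with any closed interval $\mathcal U\supseteq[-20,20]$, any $\|x_0\|\le\rho$, any $\Delta_F\in[1/2,3/2]$, and any compact safe set between $\mathcal S$ and $\mathcal S^\rho$.

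(a) A sample-and-hold nearest-neighbor controller with at most $Cr^2$ demonstrations is safe for estimation errors up to $\Delta_0$.

(b) If $\mu<\infty$, then
$$\frac c\mu\le\Delta_{\rm law}\le\frac2\mu,\qquad\frac c\mu\le\Delta_{\rm cbf}\le\frac2\mu,\qquad2\mu\le N_{\min}\le Cr^2\mu^3,$$
and every polynomial ROCBF has degree at least $2\mu$.

(c) If $\mu=\infty$, then no memoryless law is safe for any $\Delta_X>0$, and no ROCBF exists, even for $\Delta_X=0$.

**Corollary 1.** The following hold for the systems of Theorem 2, with $x_0=0$ and $\Delta_F=1$.

(a) No computable function of $(\hat f,\mathcal S)$ bounds $1/\Delta_{\rm law}$, $1/\Delta_{\rm cbf}$ or $N_{\min}$ on the instances that have a ROCBF. Whether $\Delta_{\rm law}>0$ is undecidable.

(b) For every $r\ge2$ there is an explicit instance with $O(r^2)$ cubes and $2^{2^{r-2}}\le N_{\min}<\infty$.

(c) It is NP-hard to distinguish $\Delta_{\rm law}\ge c/4$ from $\Delta_{\rm law}=0$. The same holds for $\Delta_{\rm cbf}$.

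## 5 Planar Systems

With one state fewer, two safe trajectories already guarantee a ROCBF of moderate complexity.

**Theorem 3.** Consider (4) with $p\in\mathbb R$ and $\mathcal U=\mathbb R$, under Assumption 1. Let $\delta\ge0$ and $\gamma,\rho\in(0,1]$. Suppose that, for each of the two constant disturbances $d=\pm(\delta+\gamma,0)$, some input keeps the solution from $x_0$ in $\mathcal S$ for all time. Then there is a $(\delta,\Delta_X)$-ROCBF for $\mathcal S^\rho$, supported by $N$ demonstrations. Both $1/\Delta_X$ and $N$ are bounded by a fixed polynomial in $\delta$, $1/\gamma$, $1/\rho$, $\operatorname{diam}\mathcal S$, and the supremum and Lipschitz constant of $\hat f$ on $\mathcal S^1$.

For comparison, the systems of Theorem 2 can be kept safe against all disturbances with margin $\gamma=1/4$, and all the parameters listed in Theorem 3 are $O(r)$ for them.

## 6 Conclusion and Summary

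We have shown that the estimation error tolerated by memoryless safe control can equal, up to absolute constants, the reciprocal of the smallest solution of any Diophantine system. This happens with three states and one input, and with fixed margins in the model, the safe set and the initial state. A safe expert therefore implies no computable bound on the accuracy or the data needed to validate a ROCBF by covering. A less conservative barrier inequality cannot remove the accuracy requirement, because the bound applies to every memoryless law.

Our systems are worst-case constructions and say nothing about typical ones. The lower bounds do not apply to controllers with memory, and Proposition 4 suggests building the sampling period into the certificate. We have not settled the planar case with bounded inputs.

## Appendix

### A Proof of Lemma 1

(a) Take a smooth partition of unity $\{\psi_j\}$ with bounded overlap, where $\psi_j$ is supported within $\Delta/4$ of a lattice point $y_j$ and has gradient $O_n(1/\Delta)$. Set $k(x,t):=\sum_j\psi_j(x)U(y_j,t)$, which has the stated regularity. Let $R$ be the set of pairs $(t,x(t))$ reached by (3) from $(0,x_0)$. It is invariant by concatenation.

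It remains to show that any such solution $x$ on $[0,T]$ stays in $\mathcal S$. Split $[0,T]$ into $N$ equal intervals. On the interval starting at $t_l$, let $y^N$ take the value $y_j$ for the fraction $\psi_j(x(t_l)+e(t_l))$ of the time. Then $\|y^N-x\|\le3\Delta/4+o(1)$ uniformly, and the indicator of $\{y^N=y_j\}$ converges weak-$*$ to $\psi_j(x+e)$. Only finitely many $j$ occur, so
$$\int_0^t\big(U(y^N(s),s)-k(x(s)+e(s),s)\big)\,ds\to0$$
uniformly in $t$. By Gronwall's inequality, the solutions $x^N$ of (1) with input $U(y^N,t)$ and the same $d$ converge uniformly to $x$. For large $N$ we have $\|y^N-x^N\|\le\Delta$, so $x^N$ stays in $\mathcal S$. Since $\mathcal S$ is closed, so does $x$.

(b) Take a compact neighborhood $\mathcal D'\subseteq\mathcal D\cap\mathcal C^\rho$ of $\mathcal C$. Choose $\eta>0$ with $h<-\eta$ on its boundary, and set $\mathcal C_\eta:=\{x\in\mathcal D'\mid h\ge-\eta\}$. At each point of the compact set $\{x\in\mathcal D'\mid h=-\eta\}$, some $u$ satisfies
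$$\langle\nabla h,\hat F+\hat Gu\rangle-\delta\|\nabla h\|\ge-\alpha(-\eta)>0.$$
Positivity of the left side is an open condition in $x$ and a convex condition in $u$. As in Artstein's argument [25], a partition of unity gives a smooth $k(x)$ that makes it positive on this set. Positivity persists for $k(x+e)$ when $e$ is small. Hence $\dot h>0$ on the boundary of $\mathcal C_\eta$ along (3). ∎

### B Proof of Lemma 2

Let $g:=\operatorname{dist}(\cdot,\mathcal R)$, and let $\varphi$ be a standard mollifier supported in the ball of radius $\kappa/8$. Set
$$h:=\kappa/2-g*\varphi,\qquad\alpha(s):=\gamma s/\kappa,\qquad\mathcal D:=\{h>-\kappa/8\}.$$
Since $|g*\varphi-g|\le\kappa/8$, we have $h>0$ on $\mathcal R$ and $g<3\kappa/4$ on $\mathcal D$. Also $\|\nabla h\|\le1$ and $\|\nabla^2h\|=O_n(1/\kappa)$.

Let $x\in\mathcal D$, and let $x'\notin\mathcal R$ be a point of differentiability of $g$ within $\kappa/8$ of $x$. Its nearest point $q\in\mathcal R$ satisfies $\|q-x\|\le\kappa$, and $\nu:=\nabla g(x')$ is the unit vector from $q$ to $x'$. The solution from $q$ with $d=(\delta+\gamma)\nu$ stays in $\mathcal R$, so it cannot move closer to $x'$. Thus $\langle\nu,V(q)\rangle\le-\delta-\gamma$, and therefore $\langle\nu,V(x)\rangle\le-\delta-\gamma/2$.

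On $\mathcal R$ we have $\nabla g=0$ almost everywhere. Let $m(x)\in[0,1]$ be the mass that the mollifier centered at $x$ puts outside $\mathcal R$. Averaging gives $\langle\nabla h,V\rangle\ge m(\delta+\gamma/2)$ and $\|\nabla h\|\le m$ at $x$. Hence
$$B(x,k(x))\ge m(x)\gamma/2+\gamma h(x)/\kappa.$$
If $h(x)\le\kappa/8$, then $g(x)\ge\kappa/4$ and $m(x)=1$. It follows that $B(x,k(x))\ge\gamma/8$ throughout $\mathcal D$.

For $y\in\mathcal D$, the function $B(\cdot,k(y))$ has Lipschitz constant $O_n((M+\delta+\gamma)/\kappa)$ on the $\kappa$-ball around $y$. This gives (2) with the stated $\Delta_X\le\kappa$. A maximal $\Delta_X$-separated subset $\{y_i\}$ of $\mathcal D$, with $u_i:=k(y_i)$, supports $h$. A volume comparison bounds its size. ∎

### C Proof of Theorem 1

(a) Let $U(y)$ be an input that satisfies (2) at a point $y'\in\mathcal C$ nearest to $y$. If $\operatorname{dist}(x,\mathcal C)\le\Delta/3$ and $\|y-x\|\le\Delta/3$, then $\|x-y'\|\le\Delta$, so $\dot h\ge-\alpha(h)$. Points close to $\mathcal C$ but outside it have $h<0$, and hence $\dot h>0$. No solution can therefore leave $\mathcal C$.

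(b) Take $k$ from Lemma 1(a). Let $\mathcal R\subseteq\mathcal S$ be the closure of the set of states reached from $x_0$ under $u=k(x)$ and $\|d\|\le\delta+\gamma$. It is invariant by continuous dependence on initial states. Apply Lemma 2 with $L=O(1/\Delta)$, $M=O(1)$ and $\kappa=\min\{\rho,1/2,\gamma/(2L)\}$. ∎

### D Proof of Proposition 1

Every gate implies $\ell_0=\ell_1+\ell_2+\ell_3$. A gate with all eight arguments equal to a variable $O$ therefore says exactly that $O=0$. The gate $(X,Y,Z,O;O,O,O,O)$ then says exactly that $X=Y+Z$.

Define $\mathrm{Prod}(Y,X,Z)$ using fresh variables $P,Q,X',Y'$. It consists of the sums $Q=Z+Z$ and $Q=P+X$ and the gate
$$(X',X,X,P;\;Y',I,O,Y).$$
We claim that, when $I\ge1$, it forces $Y=mI$ and $Z=mX$ for some integer $m\ge1$.

The word $W_1$ has weight $I\ge1$, so $X\ge1$. The word $W_2$ consists of $X$ zeros. Put $T:=W_1W_2$ and $T':=W_3W_2$. Appending $W_2$ to (5) gives $TT'=T'T$. Commuting words are powers of a common word [23]. If $T$ were a proper power, its root would be a suffix of length at most $X$. The root would then consist of zeros, although $T$ has positive weight. Hence $T'=T^m$, and $m\ge1$ because $T'$ is nonempty. Comparing weights gives $Y=mI$. Comparing lengths gives $2Z=P+X=2mX$. This proves the claim.

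Conversely, let $I=1$, $Y=m\ge1$, $X\ge1$ and $Z=mX$. Take $W_1=1\,0^{X-1}$, $W_2=0^X$ and $W_3=T^{m-1}W_1$. Both products in (5) equal $T^mW_1$. The fresh variables are $P=2Z-X$, $Q=2Z$, $X'=X+2Z$ and $Y'=Y+1$.

For each unknown $a_i$, introduce a variable $A_i$ and impose $\mathrm{Prod}(A_i,I,A_i)$. Translate the three kinds of equation into $A_i=I+O$, $A_l=A_i+A_j$ and $\mathrm{Prod}(A_i,A_j,A_l)$. In any solution with $I\ge1$, the numbers $A_i/I$ are positive integers that solve $\mathcal E$. This proves (a). For (b), take $I=1$ and $A_i=a_i$ for a smallest solution. ∎

### E Proof of Proposition 2

**Windows and motions.** The *window* at a point of a branch or wire of $K_0$ is the open vertical segment of half-length 5 centered there. The window at a point of a trunk is the vertical segment through it with $|z|<15$, in the coordinates of the gate. By construction, the endpoints of a window $\Omega$ lie outside $E$, and $f$ is constant on $E\cap\Omega$.

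A *motion* is a piecewise $C^1$ path $q(t)$ in $K_0$, with continuously varying windows $\Omega(t)$, whose projection $p(t)$ satisfies $\|\dot p-f(q)\|\le1/16$. Start from a point of $R$ in the initial window and solve
$$\dot z=k\big((p(t),z)+e,t\big)+d_z,\qquad|d_z|\le1/8,\quad\|e\|\le\Delta/2. \tag{7}$$
We claim that $(p(t),z(t))$ remains in $R$ and in $\Omega(t)$. While it lies in $E\cap\Omega(t)$, it solves (3) with the disturbance $(\dot p-\hat f,d_z)$. By (6), this has norm at most $1/16+1/4+1/8<1/2$. By continuity, the disturbance remains admissible slightly longer. The point therefore stays in $R$, and hence in the closed set $E$. In particular it never reaches an endpoint of $\Omega(t)$. This proves the claim. Unless stated otherwise, we take $e=0$ and $d_z=0$.

**Stacks.** For a calm window $\Omega$, let $R_\Omega:=\{(t,x)\in R\mid x\in\Omega\}$. The *stack* at $\Omega$ is the set of path components of $R_\Omega$. Keeping $p$ fixed is a motion, which we call *hovering*. Each component contains the forward hovering trajectories of its points.

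If two points lie in one component, then at all late times the segment between their hovering trajectories lies in $R$. To see this, let a connecting path hover until a common time. Trajectories in different components never meet. It follows that the components are linearly ordered by the eventual heights of their trajectories.

If $z(t)$ is a hovering trajectory, then $z(t)+a(t)$ solves (7) with $e=(0,0,-a)$ and $d_z=\dot a$. This is admissible whenever $a$ starts at zero, $|a|\le\Delta/2$ and $|\dot a|\le1/8$. Each component thus contains a vertical segment of length $\Delta$ at all late times. Hence every stack is finite. On a wire, $E\cap\Omega$ has length 2, so the stack has at most $2/\Delta$ elements.

**Transport.** A motion from a calm window $\Omega$ to a calm window $\Omega'$ can be started at any time. It defines a continuous map $R_\Omega\to R_{\Omega'}$, and hence a map of stacks. This map is nondecreasing, because solutions of the scalar equation (7) do not cross. Motions that are connected by a continuous family of motions from $\Omega$ to $\Omega'$ induce the same map.

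A motion through calm points can be reversed. The round trip deforms to hovering by turning back earlier and earlier, and hovering induces the identity. Calm motions therefore induce order isomorphisms of stacks.

In particular, the stack size is constant along each wire, and we assign this number to its variable. It equals the stack size on every lane attached to the wire. At a trunk port, this uses that the two kinds of window contain the same points of $E$. Since $x_0$ lies in a window of the wire of $I$, we have $I\ge1$.

**Words.** Fix part $j$ of a gate and an angle $\theta$ in it. Cross the ramp from $s=5/2$ to $s=1/2$ with $\dot s=-\lambda(s)-1/16$. This is a motion, so it induces a nondecreasing map $\phi_\theta$ from the outer stack to the inner stack. Number both stacks from the bottom and set
$$W_j:=\big(|\phi_\theta^{-1}(1)|,\dots,|\phi_\theta^{-1}(\ell_j)|\big).$$
This word has length $\ell_j$ and weight $w_j$.

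The word does not depend on $\theta$. Given $\theta_0$ and $\theta_1$ in part $j$, follow the outer lane from $\theta_0$ to an intermediate angle $\theta$, cross the ramp there, and follow the inner lane to $\theta_1$. These motions form a continuous family, and transport along a lane preserves the numbering. Hence $\phi_{\theta_0}=\phi_{\theta_1}$.

At $\theta=\pm2$, each trunk window is the union of three branch windows and two points outside $E$. The trunk stacks are thus the concatenations of the branch stacks, and crossing the ramp respects this decomposition. The order of the branches gives $W_0=W_1W_2W_3$ at $\theta=2$ and $W_0=W_3W_2W_1$ at $\theta=-2$. Every gate is therefore satisfied.

Finally, if $R=\mathbb R_{\ge0}\times\mathcal R$, the stack at $\Omega$ is the set of components of $\mathcal R\cap\Omega$. Each is a closed interval of length at least $\Delta$. ∎

### F Proof of Proposition 3

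Take the solution from Proposition 1(b).

**Plates.** Over the wire of a variable with value $v$, place $v$ ordered copies of that part of $K'$. We call the copies *plates*. Over part $j$ of a gate place $\ell_j$ ordered plates, and label the $i$th by the $i$th letter of $W_j$.

In a trunk, for $\theta\ge0$, the lowest $\ell_1$ plates follow sheet 1, the next $\ell_2$ follow sheet 2, and the rest follow sheet 3. For $\theta\le0$, the lowest $\ell_3$ follow sheet 3, the next $\ell_2$ follow sheet 2, and the rest follow sheet 1. Glue trunk plates to branch plates in order. By (5), glued plates have equal labels.

Remove the part $s>3/2$ from every plate with label 0. Now $\ell_j$ plates cover the inner lane of part $j$, and $w_j$ plates cover its outer lane. They can thus be glued in order to the plates of the attached wires.

**Heights.** Each trunk, branch and wire numbers its plates from the bottom, and each numbering extends slightly past the gluing lines. Average these numberings with a fixed smooth partition of unity on $K'$ that uses only the trunk numbering where $1\le|\theta|\le2$. We obtain a smooth function $\omega$ on the plates with $1\le\omega\le3\mu$ and gradient $O(\mu)$. All the numberings respect the same order. Hence $\omega$ increases by at least one from a plate to the next one over the same point of $K'$, or over the same $p$ in a trunk.

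Raise the plates by $\varepsilon\omega+\text{const}$, where $\varepsilon:=c_0/\mu$ and the constant makes the plate over the wire of $I$ pass through $x_0$. For a small absolute $c_0$, the raised plates have slope at most 2, lie within $3\rho/2$ of $K'$, and are at least $\varepsilon$ apart vertically.

Let $\mathcal R\subseteq(K')^{2\rho}$ consist of the points within vertical distance $\varepsilon/3$ of a raised plate. Near a plate with local height function $\tilde\zeta$, set
$$k(p,z):=-60\,(z-\tilde\zeta(p))/\varepsilon.$$
Locally distinct layers of $\mathcal R$ are separated by a fixed multiple of $\varepsilon$, so $k$ is $O(\mu)$-Lipschitz on $\mathcal R$. Extend it to $\mathbb R^3$ with the same constant and with values in $[-20,20]$.

**Invariance.** By (6), it suffices to treat the drift $f$ with $\|d\|\le2$. Then $\|\dot p\|\le6$. The set $\mathcal R$ has three kinds of faces.

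- On an upper face, $\frac{d}{dt}(z-\tilde\zeta)\le-20+2+2\cdot6<0$. Lower faces are symmetric.
- On a face $\sigma=\sigma_0$, we have $\dot\sigma\le-4+2<0$.
- On a face $s=3/2$, we have $\langle\nabla s,e_\varrho\rangle=1$ and $\|\nabla s\|<1.01$, so $\dot s\le-4+2.02<0$.

Every active constraint decreases strictly, also at edges. Hence $\mathcal R$ is forward invariant. ∎

### G Proof of Proposition 4

Again we work with the drift $f$ and $\|d\|\le2$, so that $\|\dot x\|\le26$ in $E$.

Given $y$, let $q$ be a nearest point of $K'$. It lies on a smooth sheet $z=\tilde\zeta(p)$ of $K'$, so
$$y-q=a\,(-\nabla\tilde\zeta,1)+b\,(\nabla\sigma,0),$$
where $b\ge0$, and the second term is absent unless $\sigma(q)=\sigma_0$. Let the expert choose $u(y):=-20\operatorname{sign}a$. Since $\|y-q\|\le\sqrt2|a|+b$, we obtain
$$\big\langle y-q,(f(q),u(y))\big\rangle\le-16|a|-4b\le-4\|y-q\|. \tag{8}$$

Set $\tau:=\rho/3000$, $\Delta:=\tau/10$ and $\Delta_0:=\Delta/2$. Let $\{y_i\}$ be a $\Delta_0$-net of $(K')^{2\rho}$ with $O(r^2)$ points, and set $u_i:=u(y_i)$.

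Suppose that $x\in(K')^\rho$ at a sampling time, which we take to be $0$. The selected net point $y$ is within $\Delta$ of $x(0)$. Its nearest point $q$ thus satisfies $\|x(0)-q\|\le\rho+2\Delta$. During the hold, $\|x-y\|\le\Delta+26\tau\le\rho/104$ and $\|x-q\|\le2\rho$. In particular, $x$ stays in $\mathcal S$.

If $\|y-q\|\le\rho/2$, then $\|x(\tau)-q\|\le\rho$. Otherwise, (8) and $2L_0\rho\le1/2$ give
$$\tfrac12\tfrac d{dt}\|x-q\|^2\le\langle y-q,\dot x\rangle+26\|x-y\|\le\big(-4+2+\tfrac12\big)\tfrac\rho2+\tfrac\rho4=-\tfrac\rho2.$$
Then $\|x(\tau)-q\|^2\le(\rho+2\Delta)^2-\rho\tau\le\rho^2$. In both cases $x(\tau)\in(K')^\rho$, and induction completes the proof. ∎

### H Proofs of Theorem 2 and Corollary 1

The instance is that of Section 4.2, and part (a) of the theorem is Proposition 4.

**Existence.** Let $\mu<\infty$. Apply Lemma 2 to the set from Proposition 3, with $\delta=\Delta_F$, $\gamma=1/4$, $L=O(\mu)$, $M=O(1)$, and $\kappa\le\rho$ of order $1/\mu$. This gives a ROCBF for $(K')^{3\rho}\subseteq\mathcal S$ with $\Delta_X$ of order $1/\mu$, supported by $O(r^2\mu^3)$ demonstrations. Theorem 1(a) gives the corresponding law.

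**Laws.** Suppose that a law is safe for some $\Delta_X>0$. Since $\mathcal S^\rho\subseteq E$, Lemma 1(a) and Propositions 2 and 1(a) give $\mu\le2/\Delta_X$.

**ROCBFs.** Any ROCBF $h$ with $\Delta_F\ge1/2$ is also a $(1/2,0)$-ROCBF. Lemma 1(b) gives a set $\mathcal C_\eta\subseteq(K')^{6\rho}\subseteq E$. By Propositions 2 and 1(a), we have $\mu<\infty$, and some calm vertical segment of length 2 meets $\mathcal C_\eta$ in at least $\mu$ disjoint nondegenerate intervals.

Their endpoints lie in $\mathcal D$ and satisfy $h=-\eta$. A polynomial $h$ thus has degree at least $2\mu$, since $h+\eta$ does not vanish identically on this line.

At an endpoint we have $\|\hat f\|\le1/4$, so any $u$ with $B(x,u)\ge0$ satisfies
$$u\,\partial_zh\ge-\alpha(-\eta)+(\Delta_F-1/4)\|\nabla h\|>0.$$
At lower endpoints $\partial_zh\ge0$, so $u>0$. At upper endpoints $\partial_zh\le0$, so $u<0$. No input therefore serves two consecutive endpoints.

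A ball that contains two endpoints contains two consecutive ones. Each ball in Definition 3 thus contains at most one endpoint, and $N\ge2\mu$. By (2), consecutive endpoints are more than $\Delta_X$ apart, so $\Delta_X\le2/(2\mu-1)\le2/\mu$. This proves (b) and (c). ∎

For Corollary 1(a), any such computable bound would give a computable bound on $\mu$ whenever $\mu<\infty$. A finite search would then decide whether $\mu<\infty$. Moreover, $\Delta_{\rm law}>0$ holds exactly when $\mu<\infty$.

For (b), take $a_1=1$, $a_1+a_1=a_2$, and $a_ia_i=a_{i+1}$ for $2\le i<r$. Then $\mu=2^{2^{r-2}}$.

For (c), it is NP-complete to decide whether Boolean variables can be set so that exactly one is true in each of a given list of triples [24]. Define the constants $1,2,3,4$ by equations. For each Boolean variable impose $a+a'=3$, with $a=2$ meaning true. For each triple impose $a_i+a_j=t$ and $t+a_l=4$ with a fresh unknown $t$. Then $\mu=4$ for satisfiable instances and $\mu=\infty$ otherwise. ∎

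### I Proof of Theorem 3

Let $L\ge1$ bound $|\hat f|$ and its Lipschitz constant on $\mathcal S^1$. Along the safe solution with $d=(\delta+\gamma,0)$, we have $\dot p>\gamma/2$ until the first time at which $\hat f\le-\delta-\gamma/2$. This time is finite because $\mathcal S$ is bounded. Symmetrically, the other solution moves left until $\hat f\ge\delta+\gamma/2$. Together, the two arcs form the graph $\Gamma\subseteq\mathcal S$ of a continuous function $\xi$ on an interval $[a,b]$. This graph passes through $x_0=(p_0,z_0)$.

Let $\eta:=\min\{\rho/8,\gamma/(8L)\}$. Extend $\xi$ by constants outside $[a,b]$, and let $\tilde\xi$ be its piecewise linear interpolant on the grid $p_0+\eta\mathbb Z$. Let $[a',b']\supseteq[a,b]$ be the smallest interval with endpoints on this grid. The slope of $\tilde\xi$ is at most $\operatorname{diam}\mathcal S/\eta$. By the intermediate value theorem, its graph over $[a',b']$ lies within $\eta$ of $\Gamma$. This graph contains $x_0$, and its ends lie within $\eta$ of those of $\Gamma$. Define
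$$\mathcal R:=\{a'\le p\le b',\ |z-\tilde\xi(p)|\le\eta\}\subseteq\mathcal S^{2\eta},\qquad k:=-\Lambda\,(z-\tilde\xi(p)),$$
where $\Lambda:=2(1+\operatorname{diam}\mathcal S/\eta)(L+\delta+1)/\eta$.

On the left side of $\mathcal R$ we have $\hat f\ge\delta+\gamma/4$, and on the right side $\hat f\le-\delta-\gamma/4$. Near the top and bottom, the choice of $\Lambda$ makes $|z-\tilde\xi(p)|$ strictly decreasing. Hence $\mathcal R$ is invariant for $\|d\|\le\delta+\gamma/8$. The supremum and Lipschitz constant of the closed loop on $\mathcal S^1$ are polynomial in the listed parameters. Lemma 2, with margin $\gamma/8$ and the largest admissible $\kappa\le\rho/4$, gives the result. ∎

## References

[1] L. Lindemann, A. Robey, L. Jiang, S. Das, S. Tu, N. Matni, "Learning robust output control barrier functions from safe expert demonstrations," arXiv:2111.09971.

[2] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

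[3] S. Dean, A. J. Taylor, R. K. Cosner, B. Recht, A. D. Ames, "Guaranteeing safety of learned perception modules via measurement-robust control barrier functions," *CoRL*, 2020.

[4] X. Tan, R. Nanayakkara, P. Tabuada, A. D. Ames, "A duality-based optimization formulation of safe control design with state uncertainties," arXiv:2603.26999.

[5] A. Robey et al., "Learning control barrier functions from expert demonstrations," *CDC*, 2020.

[6] N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine, V. Sindhwani, "Learning stability certificates from data," *CoRL*, 2020.

[7] A. Koochakzadeh, J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518.

[8] S. Ratschan, "Converse theorems for safety and barrier certificates," *IEEE Trans. Autom. Control*, 2018.

[9] J. Liu, "Converse barrier functions via Lyapunov functions," arXiv:2007.11086.

[10] P. Mestres, J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823.

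[11] M. D. Kvalheim, D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215.

[12] M. de Sa, A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422.

[13] Yu. S. Ledyaev, E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Analysis*, 1999.

[14] E. D. Sontag, "Clocks and insensitivity to small measurement errors," *ESAIM: COCV*, 1999.

[15] N. N. Krasovskii, A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[16] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387.

[17] A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636.

[18] D. Monniaux, "The existence of polyhedral invariants is undecidable for linear systems," arXiv:2609.31146.

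[19] P. Franek, M. Krčál, "Robust satisfiability of systems of equations," *J. ACM*, 2015.

[20] W. Floyd, U. Oertel, "Incompressible surfaces via branched surfaces," *Topology*, 1984.

[21] J. R. Büchi, S. Senger, "Definability in the existential theory of concatenation and undecidable extensions of this theory," *Z. Math. Logik Grundlagen Math.*, 1988.

[22] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[23] R. C. Lyndon, M.-P. Schützenberger, "The equation $a^M=b^Nc^P$ in a free group," *Michigan Math. J.*, 1962.

[24] T. J. Schaefer, "The complexity of satisfiability problems," *STOC*, 1978.

[25] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Analysis*, 1983.
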